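# Which Non-smooth Losses Escape the Dimension? Private Convex Optimization in the $\ell_1$ Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private convex optimization over the $\ell_1$ ball incurs excess risk of order $\sqrt d/(n\varepsilon)$ for general Lipschitz losses. Smooth losses and non-smooth generalized linear losses avoid this cost. We ask which other losses do, and answer the question for every class that contains the linear losses and is closed under affine changes of features. Let $\Gamma_k$ be the largest expected increase of a loss in the class under $k$ randomly signed steps of length $1/k$. Up to logarithmic factors, the minimax excess population risk under $(\varepsilon,\delta)$-differential privacy is
$$\frac1{\sqrt n}+\frac1{n\varepsilon}+\max_{k\le d/2}\min\Big\{\Gamma_k,\frac{\sqrt k}{n\varepsilon}\Big\}.$$
Under pure privacy, $k$ replaces $\sqrt k$. The main step is a structure theorem: every convex Lipschitz function with $\Gamma_k\le\gamma$ is within $O(\gamma)$, on the ball, of a convex function that is $\tilde O(k\gamma)$-smooth in $\ell_1$. Consequently, whenever any private algorithm beats the general rate on such a class, smoothing each loss separately is nearly optimal. For generalized linear losses with features in a normed space, we show that nearly dimension-independent rates exist exactly when the space has non-trivial Rademacher type.

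## 1 Introduction

Without privacy, stochastic convex optimization over the $\ell_1$ ball has excess risk $O(\sqrt{\log d/n})$ for all Lipschitz losses. With differential privacy (DP), the shape of the loss matters. Asi, Feldman, Koren and Talwar [AFKT21] showed that privacy adds roughly $\sqrt d/(n\varepsilon)$ in general, and at most $\tilde O((n\varepsilon)^{-2/3})$ for smooth losses.

Bassily, Guzmán and Menart [BGM21] found a non-smooth class that also avoids the dimension. A generalized linear loss (GLL) depends on the parameter through one scalar, so it can be smoothed by a one-dimensional Moreau envelope. This gives the rate $\tilde O(1/\sqrt{n\varepsilon})$.

Their result suggests a question that, to our knowledge, has not been studied. *Which classes of non-smooth losses escape the $\sqrt d$ lower bound, and can a class escape it without being smoothable?* Privacy does not refer to derivatives, so there is no evident reason for smoothing to be the only route.

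We show that it is the only route, and we determine the rate of each class.

### 1.1 Our Results

| Losses | Order of $\Gamma_k$ | $(\varepsilon,\delta)$-DP | $\varepsilon$-DP |
|---|---|---|---|
| All convex Lipschitz | $1$ | $\min\{1,\sqrt d/(n\varepsilon)\}$ | $\min\{1,d/(n\varepsilon)\}$ |
| $1$-smooth | $k^{-1}$ | $(n\varepsilon)^{-2/3}$ | $(n\varepsilon)^{-1/2}$ |
| GLL, features in any space of type 2 | $k^{-1/2}$ | $(n\varepsilon)^{-1/2}$ | $(n\varepsilon)^{-1/3}$ |
| GLL, features in $\ell_p$, $1<p\le2$ | $k^{1/p-1}$ | $(n\varepsilon)^{-\frac{2p-2}{3p-2}}$ | $(n\varepsilon)^{-\frac{p-1}{2p-1}}$ |
| Transport losses on $[0,1]^q$, $q\ge3$ | $k^{-1/q}$ | $(n\varepsilon)^{-\frac2{q+2}}$ | $(n\varepsilon)^{-\frac1{q+1}}$ |

*Table 1: Instances of Theorem 15. Up to logarithmic factors, the minimax risk is $1/\sqrt n$ plus the smaller of the entry shown and the entry in the first row. Constants may depend on $q$ or on the type constant. The first two rows are included for comparison with [AFKT21]. The others are derived in Section 5.3.*

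**A formula for the minimax rate.** We consider *feature-invariant* classes: those that contain the linear losses and are closed under composition with non-expansive affine maps. Smooth losses, GLLs and general Lipschitz losses each form such a class. Theorem 15 gives the minimax risk of every feature-invariant class, in every dimension, in terms of the single sequence $\Gamma_k$. We call this sequence the *Jensen gap*. The constants and logarithmic factors in the theorem do not depend on the class.

**Smoothing general losses.** A function close to a smooth one has a small Jensen gap. Theorem 6 proves the converse. The difficulty is that the gap tests only steps fixed in advance, whereas smoothability requires control of adaptive steps of all sizes. We show that a small gap prevents approximate subdifferentials from shattering many coordinates. Chaining in $\ell_\infty$ then controls every adaptive walk.

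**Algorithms for smoothed losses.** The smoothness constant that we obtain can be polynomially large. As noted in [BGM21], the population guarantees of one-pass Frank–Wolfe methods grow linearly with this constant. We instead sample vertices from an entropy-regularized minimizer, as proposed in [JT14]. A new privacy analysis shows that this method is nearly optimal, with a statistical term that does not depend on smoothness (Theorems 9 and 11).

Our results concern sample complexity. We do not give an efficient way to evaluate the smoothing of an arbitrary loss.

### 1.2 Related Work

Nearly dimension-independent private rates in $\ell_1$ geometry were obtained for generalized linear models in [JT14], for smooth empirical risks in [TTZ15], and for smooth population risks in [AFKT21, BGN21]. The closest work is [BGM21], whose upper bound is the scalar, $(\varepsilon,\delta)$-DP case of the third row of Table 1. In Euclidean geometry, sufficient conditions for dimension independence appear in [SSTT21, ABG+22, LLH+22]. Each of these works treats particular families of losses.

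The sampling method of [JT14] was shown there to achieve a rate of order $n^{-1/3}$. Vertex sampling inside mirror descent is studied in [GGP24], with a privacy term of order $(n\varepsilon)^{-2/5}$ for smooth convex losses.

Our proofs borrow several ideas. Building a smooth function as a supremum over martingales comes from Pisier's renorming theorem [Pis75]. Passing from Rademacher averages to shattering, and then to $\ell_\infty$ covers, is familiar in learning theory [ABCH97, SST10]. Our lower bound ends with a fingerprinting argument [BUV14, DSS+15], as does the lower bound for least squares in [TTZ15]. What is new there is that an arbitrary loss with a large Jensen gap yields a hard instance.

## 2 Preliminaries

**Notation.** Let $n,d\ge2$, and let $\mathcal W$ be the unit $\ell_1$ ball of $\mathbb R^d$. Logarithms are natural, and $C,C_1,c$ denote absolute constants. The notation $\tilde O$ hides polylogarithmic factors in $n$, $d$ and, when $\delta>0$, in $1/\delta$. Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

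**Losses and smoothness.** A *loss* is a convex function $f:\mathbb R^d\to\mathbb R$ that is $1$-Lipschitz in $\|\cdot\|_1$. A function $g$ is *$\beta$-smooth* if $\|\nabla g(w)-\nabla g(v)\|_\infty\le\beta\|w-v\|_1$ for all $w,v$. For differentiable convex $g$, this is equivalent to each of the following [Bec17, Theorem 5.8]:
$$g(w+y)\le g(w)+\langle\nabla g(w),y\rangle+\tfrac\beta2\|y\|_1^2,\tag{1}$$
$$\|\nabla g(w)-\nabla g(v)\|_\infty^2\le\beta\langle\nabla g(w)-\nabla g(v),w-v\rangle.\tag{2}$$
Let $\xi_1,\dots,\xi_k$ be independent and centered, with $\|\xi_t\|_1\le r$. Applying (1) to one summand at a time gives Maurey's estimate
$$\mathbb E\,g\Big(w+\frac1k\sum_{t=1}^k\xi_t\Big)\le g(w)+\frac{\beta r^2}{2k}.\tag{3}$$

**Private stochastic optimization.** We identify a record with its loss. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in\mathcal E]\le e^\varepsilon\mathbb P[\mathcal A(S')\in\mathcal E]+\delta$ for every event $\mathcal E$ whenever $S,S'$ differ in one record. We always assume
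$$1/n\le\varepsilon\le1,\qquad 0\le\delta\le1/(32n).$$
For a distribution $\mathcal D$ on a class of losses $\mathcal F$, let $F_{\mathcal D}=\mathbb E_{f\sim\mathcal D}f$. The minimax risk is
$$\mathcal R(\mathcal F)=\inf_{\mathcal A}\sup_{\mathcal D}\Big(\mathbb E\,F_{\mathcal D}(\mathcal A(S))-\min_{\mathcal W}F_{\mathcal D}\Big),\qquad S\sim\mathcal D^n,$$
where $\mathcal A:\mathcal F^n\to\mathcal W$ is $(\varepsilon,\delta)$-DP. To avoid questions of measurability we take $\mathcal D$ finitely supported. No bound depends on the size of the support.

**Theorem 1** ([AFKT21, Section 3.2]). *If $\delta>0$, every class of losses satisfies*
$$\mathcal R(\mathcal F)=O\Big(\sqrt{\frac{\log d}n}+\frac{\sqrt{d\log^3d\,\log(1/\delta)}}{n\varepsilon}\Big).$$

**Loss classes.** The following two notions are central.

**Definition 2** (Feature invariance). A class of losses $\mathcal F$ is *feature-invariant* if:

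1. it contains $\langle u,\cdot\rangle$ whenever $\|u\|_\infty\le1$;
2. it contains $w\mapsto f(a+Aw)$ whenever $f\in\mathcal F$, $a\in\mathbb R^d$, and the columns of $A\in\mathbb R^{d\times d}$ lie in $\mathcal W$.

**Definition 3** (Jensen gap). For a loss $f$ and an integer $k\ge1$, let
$$\Gamma_k(f)=\sup_{w\in\mathbb R^d,\ v_1,\dots,v_k\in\mathcal W}\ \mathbb E\,f\Big(w+\frac1k\sum_{t=1}^k\sigma_tv_t\Big)-f(w)\ \in[0,1].$$
For a class, let $\Gamma_k(\mathcal F)=\sup_{f\in\mathcal F}\Gamma_k(f)$.

**Shattering.** We need one combinatorial covering bound.

**Definition 4.** A set $T\subseteq\mathbb R^d$ *$s$-shatters* $I\subseteq[d]$ if there is $a\in\mathbb R^I$ with the following property. For every $\chi\in\{\pm1\}^I$, some $z\in T$ has $\chi_i(z_i-a_i)\ge s$ for all $i\in I$.

**Lemma 5** ([ABCH97]; see [AB99, Theorem 12.8]). *Let $0<s\le1$, and let $T\subseteq[-1,1]^d$ be nonempty. Suppose every set that $T$ $(s/8)$-shatters has size at most $m$. Then $T$ contains an $s$-net $N$ in $\|\cdot\|_\infty$ with $\log|N|\le Cm\log^2(4d/s)$.*

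If $m<1$, then $T$ has diameter at most $s/4$, so any one of its points is such a net.

## 3 Smoothing Convex Losses with Small Jensen Gap

Suppose every member of a feature-invariant class is within $\alpha$, on $\mathcal W$, of a $\beta$-smooth loss. Translating the base point to $0$ and applying (3) gives $\Gamma_k\le2\alpha+\beta/(2k)$. The next theorem reverses this implication.

**Theorem 6.** *Let $f$ be a loss with $\Gamma_k(f)\le\gamma$, where $0<\gamma\le1$, and let $\Lambda=\log(4d/\gamma)$. There is a $\beta$-smooth loss $g$ with*
$$\beta\le Ck\gamma\Lambda^4\qquad\text{and}\qquad\sup_{w\in\mathcal W}|f(w)-g(w)|\le128\gamma.$$

For the rest of this section, fix such $f$, $k$ and $\gamma$.

### 3.1 Approximate Subdifferentials

For $b\ge0$, let
$$\partial_bf(w)=\{z:\ f(v)\ge f(w)+\langle z,v-w\rangle-b\ \text{ for all }v\in\mathbb R^d\}.$$
This set lies in $[-1,1]^d$ because $f$ is $1$-Lipschitz. For a GLL it is a segment. In general, the Jensen gap bounds its shattering dimension.

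**Lemma 7.** *Let $b\ge\gamma$ and $s>4\gamma$. If $\partial_bf(w)$ $s$-shatters a set $I$ of size $m\ge1$, then $m\le32k\gamma b/s^2$.*

*Proof.* For $y$ supported on $I$, choose the approximate subgradient that matches the signs of $y$. This gives
$$f(w+y)\ge f(w)+\langle a,y\rangle+s\|y\|_1-b.\tag{4}$$
Let $R=\lceil b/\gamma\rceil\le2b/\gamma$. Take $y=\frac1k\sum_{t=1}^{Rk}\sigma_te_{i_t}$, where the $i_t$ are independent and uniform on $I$. Split the sum into $R$ blocks of $k$ terms. Given the indices and the earlier blocks, each block raises the expectation of $f$ by at most $\gamma$. Thus $\mathbb Ef(w+y)\le f(w)+R\gamma$. Since $\mathbb Ey=0$, (4) yields
$$s\,\mathbb E\|y\|_1\le R\gamma+b\le2R\gamma.\tag{5}$$

Fix $i\in I$, and put $X=ky_i$ and $\mu=Rk/m$. Then $\mathbb EX^2=\mu$ and $\mathbb EX^4\le\mu+3\mu^2$. By Hölder's inequality,
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\mu}{\sqrt{1+3\mu}}\ge\frac12\min\{\mu,\sqrt\mu\}.$$
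Hence $\mathbb E\|y\|_1\ge\frac12\min\{R,\sqrt{mR/k}\}$. Because $s>4\gamma$, (5) shows that this minimum is not $R$. Therefore $\sqrt{mR/k}\le4R\gamma/s$, so $m\le16kR\gamma^2/s^2\le32k\gamma b/s^2$. ∎

### 3.2 From Fixed Steps to Adaptive Walks

Set $\alpha=64\gamma$. If $\alpha>1/2$, the constant function $g=f(0)$ proves Theorem 6. We therefore assume $\alpha\le1/2$.

We first discard the structure of $f$ below scale $\alpha$. Let $Z$ be a maximal subset of $\bigcup_{v\in\mathcal W}\partial f(v)$ whose points are at pairwise $\ell_\infty$-distance greater than $\alpha$. This set is finite. For each $z\in Z$, choose $v_z\in\mathcal W$ with $z\in\partial f(v_z)$, and define
$$a_z(w)=f(v_z)+\langle z,w-v_z\rangle,\qquad\tilde f=\max_{z\in Z}a_z.$$
For $w\in\mathcal W$ and $z'\in\partial f(w)$, the subgradient inequality gives
$$0\le f(w)-a_z(w)\le\langle z-z',v_z-w\rangle\le2\|z-z'\|_\infty.\tag{6}$$
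By maximality of $Z$, it follows that $f-2\alpha\le\tilde f\le f$ on $\mathcal W$.

A *walk* is a finite sum $M=\sum_t\sigma_ty_t$ in which $y_t\in\mathbb R^d$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. Its *quadratic variation* is $Q=\sum_t\|y_t\|_1^2$. The empty walk is allowed.

**Lemma 8.** *There is $\beta\le Ck\gamma\Lambda^4$ such that, for every $w\in\mathcal W$ and every walk,*
$$\mathbb E\,\tilde f(w+M)\le f(w)+2\alpha+\frac\beta4\,\mathbb EQ.$$

*Proof.* Write $D(z)=f(w)-a_z(w)$. By (6), $D(z)\in[0,4]$, and some $z_0\in Z$ has $D(z_0)\le2\alpha$. Let $s_j=2^{-j}$, and choose $h\ge1$ with $s_h\in(\alpha/2,\alpha]$. Note that $h=O(\Lambda)$. For $b\in\{2^i\alpha:1\le i\le h+2\}$, put
$$Z_b=\{z\in Z:D(z)\le b\}.$$
Each $Z_b$ contains $z_0$, and the largest equals $Z$. Since $a_z\le f$ everywhere, we also have $Z_b\subseteq\partial_bf(w)$.

*Nets.* For $1\le j\le h$ we have $s_j/8>4\gamma$. Lemmas 7 and 5 therefore give an $s_j$-net $N_{b,j}$ of $Z_b$ with
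$$\log|N_{b,j}|\le C\Lambda^2m_{b,j},\qquad m_{b,j}=2^{11}k\gamma b/s_j^2.$$
Take $N_{b,j}=\{z_0\}$ when $m_{b,j}<1$, and also when $j=0$. For $z\in Z_b$, let $\pi_{b,j}z$ be a nearest point of $N_{b,j}$. The separation of $Z$ implies $\pi_{b,h}z=z$.

Thus $z-z_0$ is the sum of the $h$ links $\pi_{b,j}z-\pi_{b,j-1}z$. A link of type $(b,j)$ has $\ell_\infty$ norm at most $4s_j$, and it is zero if $m_{b,j}<1$. There are at most $\exp(2C\Lambda^2m_{b,j})$ links of this type.

*Deviations.* For a fixed link $u$ of type $(b,j)$ and any $\lambda>0$, conditioning on one sign at a time gives
$$\mathbb E\exp\big(\lambda\langle u,M\rangle-8\lambda^2s_j^2Q\big)\le1.$$
Fix positive numbers $\lambda_1,\dots,\lambda_h$. Apply Markov's inequality and a union bound over the links of the at most $h(h+2)$ types with $m_{b,j}\ge1$. Outside an event $\mathcal E$ of probability at most $\alpha^2/d$, every link satisfies
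$$\langle u,M\rangle\le8\lambda_js_j^2Q+\frac{C_1\Lambda^2m_{b,j}}{\lambda_j}.$$
Here we used $\log(h(h+2)d/\alpha^2)=O(\Lambda)$. Choose $\lambda_j=4hC_1\Lambda^2m_{b,j}/b$, which does not depend on $b$. Summing over $j$ shows that, outside $\mathcal E$,
$$\langle z-z_0,M\rangle\le\beta_0Q+b/4\quad\text{for all }b\text{ and }z\in Z_b,\qquad\beta_0=2^{16}C_1h^2\Lambda^2k\gamma.$$

*Conclusion.* The smallest $b$ with $z\in Z_b$ is at most $2\alpha+2D(z)$. Moreover, $a_z(w+M)=f(w)-D(z)+\langle z,M\rangle$. Hence, outside $\mathcal E$,
$$\tilde f(w+M)\le f(w)+\langle z_0,M\rangle+\beta_0Q+\alpha.$$
On $\mathcal E$ we use the crude bound $\tilde f(w+M)\le f(w)+\langle z_0,M\rangle+2\|M\|_1$. Orthogonality of the increments gives $\mathbb E\|M\|_1^2\le d\,\mathbb E\|M\|_2^2\le d\,\mathbb EQ$. By Cauchy–Schwarz,
$$2\,\mathbb E\big[\|M\|_1\mathbf 1_{\mathcal E}\big]\le2\alpha\sqrt{\mathbb EQ}\le\alpha+\alpha\,\mathbb EQ.$$
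Since $\mathbb EM=0$, the lemma holds with $\beta=4(\beta_0+\alpha)$. ∎

**Proof of Theorem 6.** For $w\in\mathbb R^d$, define
$$g(w)=\sup_{\text{walks}}\ \mathbb E\Big[\tilde f(w+M)-\frac\beta4Q\Big].$$
The empty walk and Lemma 8 give $f-2\alpha\le g\le f+2\alpha$ on $\mathcal W$. The function $g$ is a supremum of convex $1$-Lipschitz functions and is finite at $0$, so it is a loss.

Consider walks whose first step is $\sigma_1y$ and which then continue nearly optimally from $w\pm y$. They show that
$$g(w)\ge\frac{g(w+y)+g(w-y)}2-\frac\beta4\|y\|_1^2.$$
For any $u\in\partial g(w)$ we have $g(w-y)\ge g(w)-\langle u,y\rangle$. Hence $g(w+y)\le g(w)+\langle u,y\rangle+\frac\beta2\|y\|_1^2$. Thus $g$ is differentiable and satisfies (1). ∎

## 4 Algorithms for Smoothed Losses

### 4.1 Algorithm for Approximate Differential Privacy

Let $V=[I,-I]\in\mathbb R^{d\times2d}$, whose columns are the vertices of $\mathcal W$. For $\beta$-smooth losses $S=(g_1,\dots,g_n)$, write $G_S(p)=\frac1n\sum_ig_i(Vp)$. This function is convex, $1$-Lipschitz and $\beta$-smooth on $(\mathbb R^{2d},\|\cdot\|_1)$.

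> **Algorithm 1: Sampling from the Regularized Minimizer**
>
> **Require:** $\beta$-smooth losses $S=(g_1,\dots,g_n)$ with $\beta>0$, an integer $k\ge1$, privacy parameters $\varepsilon,\delta>0$.
>
> 1. Set $\eta=\min\Big\{\sqrt{n\log(2d)},\ \dfrac k\beta,\ \dfrac{n\varepsilon}{12\sqrt k\log(1/\delta)}\Big\}$.
> 2. Let $p_S$ minimize $\eta G_S(p)+\sum_jp_j\log p_j$ over probability vectors $p\in\mathbb R^{2d}$.
> 3. Draw $k$ columns of $V$ independently according to $p_S$.
> 4. Output their average $\widehat w$.

**Theorem 9.** *Algorithm 1 is $(\varepsilon,\delta)$-DP.*

Our worst-case bound on the privacy loss of one draw is about $\sqrt k$ times its typical size, so a composition theorem would not suffice. The next lemma bounds the two quantities separately.

**Lemma 10.** *Let $S,S'$ differ in one record. Write $p=p_S$, $p'=p_{S'}$ and $\tau=2\eta/n$. Then*
$$\|p-p'\|_1\le\tau,\qquad K:=\sum_j(p_j-p_j')\log\frac{p_j}{p'_j}\le\tau^2,\qquad\max_j\Big|\log\frac{p_j}{p'_j}\Big|\le\tau\big(2+\sqrt{\beta\eta}\big).$$

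*Proof.* Both minimizers have positive coordinates. Their optimality conditions give, for some scalar $\nu$,
$$\log(p_j/p'_j)=\nu-\eta(r_j+\Delta_j),$$
where $r=\nabla G_S(p)-\nabla G_S(p')$ and $\Delta=\nabla G_S(p')-\nabla G_{S'}(p')$. Note that $\eta\|\Delta\|_\infty\le\tau$. Taking the inner product with $p-p'$ and using (2), we obtain
$$K+\frac\eta\beta\|r\|_\infty^2\le\tau\|p-p'\|_1.$$
Pinsker's inequality gives $K\ge\|p-p'\|_1^2$, which proves the first two claims. It also gives
$$\frac\eta\beta\|r\|_\infty^2\le\max_x(\tau x-x^2)=\frac{\tau^2}4.$$
Since $p$ and $p'$ both sum to one, zero lies between the smallest and largest log-ratio. Each log-ratio is therefore at most $2\eta\|r+\Delta\|_\infty\le\tau(\sqrt{\beta\eta}+2)$ in absolute value. ∎

**Proof of Theorem 9.** Let $X=\log(p_j/p'_j)$ with $j\sim p$, and let $\lambda=2\log(1/\delta)/\varepsilon\ge1$. The choice of $\eta$ gives $\beta\eta\le k$ and $\tau\le1/(3\lambda\sqrt k)$. By Lemma 10, $|X|\le3\tau\sqrt k\le1/\lambda$.

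We have $\mathbb EX\le K\le\tau^2$. Since $|X|\le1$, we also have $\frac12\mathbb EX^2\le\mathbb E[X(1-e^{-X})]=K$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathbb Ee^{\lambda X}\le\exp(3\lambda^2\tau^2)$.

The privacy loss of the $k$ draws is a sum of $k$ independent copies of $X$. It exceeds $\varepsilon$ with probability at most
$$\exp(3k\lambda^2\tau^2-\lambda\varepsilon)\le e^{1/3}\delta^2\le\delta.$$
Hence the draws are $(\varepsilon,\delta)$-DP, and so is their average. ∎

**Theorem 11.** *For any distribution on $\beta$-smooth losses, Algorithm 1 has expected excess population risk*
$$O\Big(\sqrt{\frac{\log d}n}+\frac{\beta\log d}k+\frac{\sqrt k\,\log d\,\log(1/\delta)}{n\varepsilon}\Big).$$

*Proof.* The regularizer has range $\log(2d)$, so $Vp_S$ has excess empirical risk at most $\log(2d)/\eta$. By Lemma 10, replacing one record changes the value of any loss at $Vp_S$ by at most $\tau$. The expected generalization error of $Vp_S$ is therefore at most $\tau$ [BE02]. By (3), sampling adds at most $2\beta/k$ to the population risk. The total is $\log(2d)/\eta+2\eta/n+2\beta/k$, and substituting $\eta$ gives the claim. ∎

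### 4.2 Algorithms for Pure Differential Privacy

When $\delta=0$, two versions of the exponential mechanism [MT07] suffice. The proof uses standard tools and is given in Appendix A.

**Proposition 12.** *There are $(\varepsilon,0)$-DP algorithms with the following expected excess population risks:*

*(a) $\tilde O\big(1/\sqrt n+\beta/k+k/(n\varepsilon)\big)$ for $\beta$-smooth losses and any integer $k\ge1$;*

*(b) $O\big(\sqrt{\log d/n}+d/(n\varepsilon)\big)$ for arbitrary losses.*

## 5 Minimax Rates for Feature-Invariant Classes

Let $\varphi(k)=\sqrt k$ if $\delta>0$, and $\varphi(k)=k$ if $\delta=0$.

### 5.1 Lower Bound

**Theorem 13.** *Let $\mathcal F$ be feature-invariant. Then $\mathcal R(\mathcal F)\ge1/(512n\varepsilon)$. Moreover, for every $1\le k\le d/2$,*
$$\mathcal R(\mathcal F)\ge\frac1{512}\min\Big\{\Gamma_k(\mathcal F),\frac{\varphi(k)}{n\varepsilon}\Big\}.$$

We turn a loss with a large gap into a penalty that forces solutions to spread their mass over $\Omega(k)$ coordinates. For $w\in\mathbb R^d$, define $u,x\in\mathbb R^k$ by
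$$u_i=w_i+w_{k+i},\qquad x_i=w_i-w_{k+i}.$$
Let $\bar x$ be $x$ with each coordinate clipped to $[-2/k,2/k]$.

**Lemma 14.** *Let $0<\gamma<\Gamma_k(\mathcal F)$. There are a finitely supported distribution $\mathcal P$ on $\mathcal F$ and a number $H_0$ such that*
$$F_{\mathcal P}(w)\ge H_0+\gamma\|x-\bar x\|_1\quad\text{for all }w\in\mathcal W,$$
*and $F_{\mathcal P}(w)=H_0$ whenever $u=\mathbf 1/k$.*

*Proof.* Choose $f\in\mathcal F$, $w_0$ and $v_1,\dots,v_k$ such that $w_\sigma=w_0+\frac1k\sum_t\sigma_tv_t$ satisfies $\mathbb Ef(w_\sigma)\ge f(w_0)+\gamma$. Let $\pi$ be an independent uniform permutation of $[k]$. For $y\in\mathbb R^k$, define
$$H(y)=\mathbb E_{\sigma,\pi}\,f\Big(w_0+\sum_t\sigma_ty_{\pi(t)}v_t\Big),\qquad H_0=H(\mathbf 1/k).$$
Pick $z_\sigma\in\partial f(w_\sigma)$, and put $\lambda=\mathbb E\langle z_\sigma,w_\sigma-w_0\rangle$. Convexity gives $\lambda\ge\mathbb Ef(w_\sigma)-f(w_0)\ge\gamma$.

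Averaging the subgradient inequality at $w_\sigma$ over $\pi$ and $\sigma$ gives $H(y)\ge H_0+\lambda(\sum_iy_i-1)$. The function $H$ is unchanged when coordinates of $y$ change sign. Therefore
$$H(y)\ge H_0+\lambda(\|y\|_1-1).\tag{7}$$

Let $\mathcal P$ be the law of the loss
$$w\mapsto f\Big(w_0+\sum_t\sigma_t\big(2/k-u_{\pi(t)}\big)v_t\Big).$$
The matrix of this affine map has columns $\pm v_t$ or $0$, so the loss belongs to $\mathcal F$. We have $F_{\mathcal P}(w)=H(y)$ for $y=\frac2k\mathbf 1-u$, which proves the second claim.

For the first claim, put $a_i=|w_i|+|w_{k+i}|$. Then $a_i\ge\max\{u_i,|x_i|\}$ and $\sum_ia_i\le1$. Hence
$$\begin{aligned}\|y\|_1-1&=1-\sum_iu_i+2\sum_i(u_i-2/k)_+\\&\ge\sum_i\big[(a_i-u_i)+(u_i-2/k)_+\big]\ \ge\ \sum_i(a_i-2/k)_+\ \ge\ \|x-\bar x\|_1.\end{aligned}$$
Now apply (7). ∎

**Proof of Theorem 13.** We begin with the second bound, which is trivial if $\Gamma_k(\mathcal F)=0$. Otherwise take $\gamma$ and $\mathcal P$ as in Lemma 14, and set
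$$\rho=\min\Big\{\frac\gamma2,\frac{\varphi(k)}{128n\varepsilon}\Big\}.$$
For $\theta\in[-1,1]^k$, define $\mathcal D_\theta$ as follows. With probability $1-\rho$, draw a loss from $\mathcal P$. Otherwise use the linear loss $-\langle\zeta,x\rangle$, where $\zeta\in\{\pm1\}^k$ has independent coordinates and mean $\theta$.

Since $(1-\rho)\gamma\ge\rho$, Lemma 14 gives $F_{\mathcal D_\theta}(w)\ge(1-\rho)H_0-\rho\langle\theta,\bar x\rangle$. There is a point of $\mathcal W$ with $u=\mathbf 1/k$ and $\langle\theta,x\rangle=\|\theta\|_1/k$. Comparing with that point, the excess risk of $w$ is at least
$$\rho\big(\|\theta\|_1/k-\langle\theta,\bar x\rangle\big).\tag{8}$$

Draw $\theta$ uniformly, so that $\mathbb E\|\theta\|_1/k=1/2$. Let $\bar x$ be computed from the output of any private algorithm. We show that $\mathbb E\langle\theta,\bar x\rangle\le1/4$. Note that $\|\bar x\|_1\le2$ and $\|\bar x\|_2^2\le4/k$. In both cases below, we first condition on the set $I$ of records drawn from the linear component and on all other records. These are independent of $\theta$, and $\mathbb E|I|=\rho n$.

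*The case $\delta>0$.* Let $\mu_i(\theta)=\mathbb E[\bar x_i\mid\theta]$, a polynomial in $\theta$. Differentiating the product measure gives
$$(1-\theta_i^2)\,\partial_i\mu_i(\theta)=\mathbb E\Big[\bar x_i\sum_{j\in I}(\zeta_{j,i}-\theta_i)\,\Big|\,\theta\Big].$$
Integrating by parts in $\theta_i$ and summing over $i$, we obtain
$$2\,\mathbb E\langle\theta,\bar x\rangle=\sum_{j\in I}\mathbb ET_j,\qquad T_j=\langle\bar x,\zeta_j-\theta\rangle\in[-4,4].$$
Let $T'_j=\langle\bar x',\zeta_j-\theta\rangle$, where $\bar x'$ is obtained by running the algorithm with record $j$ resampled from the linear component. Given $\theta$, the vectors $\bar x'$ and $\zeta_j$ are independent. So $T'_j$ has mean zero and variance at most $4/k$, and
$$\mathbb E(T'_j)_+=\mathbb E(T'_j)_-\le1/\sqrt k.$$
Privacy gives $\mathbb E(T_j)_+\le e^\varepsilon\mathbb E(T'_j)_++4\delta$ and $\mathbb E(T_j)_-\ge e^{-\varepsilon}\mathbb E(T'_j)_--4\delta$. Thus $\mathbb ET_j\le3\varepsilon/\sqrt k+8\delta$. Removing the conditioning,
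$$2\,\mathbb E\langle\theta,\bar x\rangle\le\rho n\big(3\varepsilon/\sqrt k+8\delta\big)\le1/2.$$

*The case $\delta=0$.* Replace the records in $I$ by the zero loss. This makes the output independent of $\theta$, and it changes probabilities by a factor of at most $e^{\varepsilon|I|}$. By Hoeffding's lemma, the original output therefore satisfies
$$\mathbb Ee^{t\langle\theta,\bar x\rangle}\le\exp\big(\varepsilon|I|+2t^2/k\big).$$
Apply Jensen's inequality with $t=k/16$ and remove the conditioning. This gives $\mathbb E\langle\theta,\bar x\rangle\le16\varepsilon\rho n/k+1/8\le1/4$.

In both cases, (8) yields $\mathcal R(\mathcal F)\ge\rho/4$. Letting $\gamma\uparrow\Gamma_k(\mathcal F)$ proves the second bound.

For the first bound, take $k=1$ and $\rho=1/(128n\varepsilon)$, and use the zero loss in place of $\mathcal P$. Then $\bar x=x$ on $\mathcal W$, so (8) and the rest of the argument still apply. ∎

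### 5.2 Characterization of the Minimax Risk

**Theorem 15.** *For a feature-invariant class $\mathcal F$, let*
$$\Phi=\frac1{\sqrt n}+\frac1{n\varepsilon}+\max_{1\le k\le d/2}\min\Big\{\Gamma_k(\mathcal F),\frac{\varphi(k)}{n\varepsilon}\Big\}.$$
*Then $c\,\Phi\le\mathcal R(\mathcal F)\le\tilde O(\Phi)$, uniformly in $\mathcal F$.*

*Proof.* Theorem 13 gives the last two terms of the lower bound. The term $1/\sqrt n$ is the classical two-point bound for the losses $\pm w_1$ with bias of order $1/\sqrt n$.

For the upper bound, suppose first that $\Gamma_k(\mathcal F)>\varphi(k)/(n\varepsilon)$ for all $k\le d/2$. Then $\Phi\ge\varphi(d)/(3n\varepsilon)$, and Theorem 1 or Proposition 12(b) gives the claim.

Otherwise, let $k$ be the least index with $\Gamma_k(\mathcal F)\le\varphi(k)/(n\varepsilon)$, and set $\gamma=\varphi(k)/(n\varepsilon)$. We claim that $\gamma\le\Phi$. This is immediate if $k=1$. If $k>1$, the term of index $k-1$ in the maximum equals $\varphi(k-1)/(n\varepsilon)$, and $\varphi(k)\le\varphi(k-1)+1$.

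If $\gamma>1$, any output suffices. If not, use Theorem 6 to fix in advance one smoothing for each $f\in\mathcal F$. Since $\gamma\ge1/n$, these are $\beta$-smooth with $\beta=Ck\gamma\log^4(4dn)$. Replacing each record by its smoothing preserves adjacency of datasets, and it changes excess risks by at most $256\gamma$. Theorems 9 and 11, or Proposition 12(a), now give excess risk
$$\tilde O\Big(\frac1{\sqrt n}+\frac\beta k+\frac{\varphi(k)}{n\varepsilon}\Big)+256\gamma=\tilde O\Big(\frac1{\sqrt n}+\gamma\Big)=\tilde O(\Phi).\qquad∎$$

In particular, an accurate private algorithm certifies that the losses can be smoothed.

**Corollary 16.** *Let $\delta>0$, let $\mathcal F$ be feature-invariant, and suppose that $r=\mathcal R(\mathcal F)\le\sqrt d/(1024n\varepsilon)$. Then every $f\in\mathcal F$ is within $O(r)$, on $\mathcal W$, of a loss that is $\tilde O(r^3n^2\varepsilon^2)$-smooth.*

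*Proof.* Put $\gamma=512r$. We may assume $\gamma\le1$, since otherwise a constant function suffices. Let $k=\lfloor(\gamma n\varepsilon)^2\rfloor+1$. Theorem 13 gives $\gamma n\varepsilon\ge1$, so $k\le2(\gamma n\varepsilon)^2\le d/2$. As $\sqrt k/(n\varepsilon)>\gamma$, the same theorem forces $\Gamma_k(\mathcal F)\le\gamma$. Now apply Theorem 6. ∎

**Remark 17.** The upper bound in Theorem 15 holds for every class of losses. The lower bound needs some invariance. For example, the class consisting of $\|\cdot\|_1$ and the linear losses has $\Gamma_k=1$ for $k\le d$. Yet each of its risks is minimized at a vertex or at the origin, so private selection among $2d+1$ points suffices.

### 5.3 Vector-Valued Generalized Linear Losses

Suppose that $\Gamma_k(\mathcal F)\asymp k^{-a}$ for $k\le d/2$. Then the maximum in Theorem 15 is of order
$$\min\Big\{(n\varepsilon)^{-\frac{2a}{1+2a}},\frac{\sqrt d}{n\varepsilon}\Big\}\ \text{ if }\delta>0,\qquad\min\Big\{(n\varepsilon)^{-\frac a{1+a}},\frac d{n\varepsilon}\Big\}\ \text{ if }\delta=0.$$
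General losses have $a=0$, as $\|\cdot\|_1$ shows. The $1$-smooth losses have $a=1$, by (3) and the Huber function of $w_1$. We now derive the remaining rows of Table 1.

Let $E$ be a normed space, and let $\mathcal X$ be a symmetric convex subset of its unit ball that contains a unit vector. Let $\mathcal F_{\mathcal X}$ consist of the losses
$$w\mapsto\ell\Big(\sum_{j=1}^dw_jx_j\Big),\qquad x_j\in\mathcal X,\quad\ell:E\to\mathbb R\text{ convex and }1\text{-Lipschitz}.$$
The choice $E=\mathbb R$ gives the convex GLLs of [BGM21].

**Proposition 18.** *The class $\mathcal F_{\mathcal X}$ is feature-invariant. For $k\le d$,*
$$\Gamma_k(\mathcal F_{\mathcal X})=\sup_{x_1,\dots,x_k\in\mathcal X}\mathbb E\Big\|\frac1k\sum_t\sigma_tx_t\Big\|_E.$$

*Proof.* We have $\sum_jv_jx_j\in\mathcal X$ for all $v\in\mathcal W$, and translations can be absorbed into $\ell$. This gives closure under affine maps. Together with the Lipschitz property, it also gives the upper bound on $\Gamma_k$. Taking $\ell=\|\cdot\|_E$, $w=0$ and $v_t=e_t$ gives the lower bound. Linear losses arise from multiples of one unit vector, with $\ell$ its norming functional. ∎

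**Rademacher type.** Let $\mathcal X$ be the unit ball of $E$. If $E$ has type $p>1$, then $\Gamma_k=O(k^{1/p-1})$, so the rate depends only polylogarithmically on $d$. This order is exact for $\ell_p$, by taking basis vectors. It is also exact for spaces of type 2, by taking all $x_t$ equal.

If $E$ has no type $p>1$, then by a theorem of Pisier it contains almost isometric copies of every $\ell_1^k$ (see [Mau03]). In that case $\Gamma_k=1$ for $k\le d$, and the class is as hard as general convex losses.

No smoothness of $E$ is required. James's non-reflexive space of type 2 [Jam78] has no equivalent uniformly smooth norm, but its GLLs have the same rate as scalar ones.

**Transport losses.** Let $E$ be the space of finite signed measures on $[0,1]^q$, $q\ge3$, with norm $\sup_\phi\int\phi\,d\mu$. Here $\phi$ ranges over functions bounded by $1$ and $1$-Lipschitz in $\|\cdot\|_\infty$. On differences of probability measures, this norm is the Wasserstein-1 distance. Let $\mathcal X$ consist of the measures of total variation norm at most $1$. The resulting class includes the mixture-fitting losses $\|\sum_jw_j\mu_j-\nu\|_E$.

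By convexity, the supremum in Proposition 18 may be restricted to point masses. It is then the worst-case Rademacher complexity of the functions $\phi$. These have metric entropy $O_q(s^{-q})$ at scale $s$, so Dudley's bound gives $\Gamma_k=O_q(k^{-1/q})$. Point masses on a grid give the matching lower bound.

## A Missing Details of Section 4

### A.1 Proof of Proposition 12

Subtract from each loss its value at $0$, so that all losses lie in $[-1,1]$ on $\mathcal W$. The empirical risk $F_S$ then has sensitivity $2/n$. Set $\lambda=n\varepsilon/4$. Sampling with density proportional to $e^{-\lambda F_S}$, relative to any data-independent finite measure, is $(\varepsilon,0)$-DP.

*Part (a).* Let $\mathcal W_t$ be the set of averages of $t$ vertices, so that $|\mathcal W_t|\le(2d)^t$. Use the counting measure on $\mathcal W_k$. The expected value of $F_S$ at the output exceeds $\min_{\mathcal W_k}F_S$ by at most $k\log(2d)/\lambda$. By (3), $\min_{\mathcal W_k}F_S\le\min_{\mathcal W}F_S+2\beta/k$.

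It remains to bound the generalization error. Write $w\in\mathcal W$ as the mean of a random vertex, and let $\widehat w_t$ be the average of $t$ independent copies. For each $\beta$-smooth loss $g$, the bias $\mathbb Eg(\widehat w_t)-g(w)$ lies in $[0,\min\{2,2\beta/t\}]$. By the Efron–Stein inequality, the variance of $g(\widehat w_t)$ is at most $2/t$. Hence
$$\mathbb E\,\frac1n\sum_{i=1}^n\big(g_i(\widehat w_t)-g_i(w)\big)^2\le\frac{4(1+\beta)}t.$$
Some point of $\mathcal W_t$ meets this bound. The empirical $L_2$ covering number at scale $s\le1$ therefore has logarithm $O((1+\beta)s^{-2}\log d)$. Symmetrization and Dudley's integral, truncated at $1/\sqrt n$, give
$$\mathbb E\sup_{\mathcal W}|F_S-F_{\mathcal D}|=O\Big(\log n\,\sqrt{\frac{(1+\beta)\log d}n}\Big).$$
Since $\sqrt{\beta/n}\le\beta/k+k/(n\varepsilon)$, this proves (a).

*Part (b).* We use a regularized exponential mechanism, as in [GLL+23]. Let $\eta=\sqrt{n\log(2d)}$. Sample a probability vector $p\in\mathbb R^{2d}$ with density proportional to $e^{-\lambda U_S}$, where
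$$U_S(p)=F_S(Vp)+\frac1\eta\sum_jp_j\log p_j,$$
and output $Vp$.

We use two facts about a density proportional to $e^{-U}$ on a convex body of dimension $m$:

- If $U$ is convex, then $\mathbb EU\le\min U+m$ [dKL18].
- If $U$ is $\mu$-strongly convex in some norm, then every function that is $L$-Lipschitz in that norm has variance $O(L^2/\mu)$ [BL00].

The first fact bounds the expected excess empirical risk by $2d/\lambda+\log(2d)/\eta$.

For neighboring $S,S'$, let $\mathbb E_t$ refer to the density with potential $\lambda((1-t)U_S+tU_{S'})$. This potential is $(\lambda/\eta)$-strongly convex in $\ell_1$, and $F_{S'}-F_S$ is $(2/n)$-Lipschitz. For any loss $f$, the second fact and Cauchy–Schwarz give
$$\Big|\frac d{dt}\mathbb E_tf(Vp)\Big|=\lambda\,\Big|\mathrm{Cov}_t\big(f(Vp),(F_{S'}-F_S)(Vp)\big)\Big|=O\Big(\frac\eta n\Big).$$
Thus the mechanism is uniformly stable, and its expected generalization error is $O(\eta/n)$. Adding the two bounds proves (b). ∎
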